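# Unavoidable Redundancy in the Enumeration of Context-free Expressions

Claude

*Autonomous unpublished manuscript*

## — Lower Bounds for Tree-Grammar Enumerators —

**Abstract**

In Yokomori's context-free expression method, hypotheses are produced by a grammar, and the method is improved by refining that grammar. We prove a limit on all such refinements. An *enumerator* is a context-free grammar whose nonterminals stand for subexpressions, that is, a regular tree grammar. If an enumerator generates an expression for every linear language over two letters, then it generates $2^{\Omega(m)}$ expressions of length at most $m$ for one and the same language.

The same conclusion holds for every enumerator of ordinary regular expressions that covers the regular sets over one letter. In particular, no finite tree automaton defines a canonical form for regular expressions.

We also show that no semilinear (finite-index) set of expressions covers the regular sets over two letters. Both results stated for two letters fail for one.

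## 1. Introduction

Identification by enumeration tests one hypothesis after another until it finds one that agrees with the examples. The list of hypotheses must contain a description of every possible target. Ideally it contains only one, since an equivalent description will pass and fail the same tests.

Yokomori [Yo86], following Laird [La86], takes Gruska's context-free expressions [Gr71] as hypotheses. Two auxiliary symbols suffice for all semilinear languages, so a small context-free grammar can produce the list ([Yo86], Lemma 4.2). This grammar is very wasteful, and Section 4.2 of that paper proposes a more selective one. Section 5 goes on to treat the grammar itself as something to be inferred, with the regular, linear and semilinear languages as target classes.

How good can such a grammar be? For finite languages it can be perfect: a grammar of tries gives each language exactly one expression. For larger classes one might hope for finitely many expressions per language, or at least polynomially many of each length. We show that both hopes fail for grammars whose nonterminals stand for subexpressions, as they do in [Yo86]. We call these grammars enumerators.

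1. An enumerator of context-free expressions that covers the linear languages over two letters generates exponentially many expressions for a single language (Theorem 4.1). The number of auxiliary symbols is arbitrary.
2. An enumerator of regular expressions that covers the regular sets over one letter generates exponentially many expressions for a single cofinite set (Theorem 5.1).
3. A set of expressions that covers the regular sets over two letters is not a semilinear language (Theorem 3.1).

The first two bounds are optimal up to the base of the exponential, because there are only $2^{O(m)}$ strings of length at most $m$. The enumerator may use arbitrarily long expressions, and it may generate languages outside the target class.

Section 2 fixes the framework. Section 3 proves the third result, through a lower bound that is needed again in Section 4. Sections 4 and 5 prove the two redundancy theorems. Section 6 gives consequences and shows where the theorems stop, and Section 7 discusses related work.

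## 2. Formal Framework for Enumeration

### 2.1 Expressions

Let $\Sigma$ be a finite terminal alphabet and $\Delta$ a disjoint set of $k$ auxiliary symbols. The length of a word $w$ is $\lg(w)$.

**Definition 2.1** (after [Gr71], [Yo86])

The *atoms* $\phi$, $\varepsilon$ and the symbols of $\Sigma\cup\Delta$ are expressions. If $E,F$ are expressions and $\sigma\in\Delta$, so are $(E+F)$, $EF$, $(E)^*$ and $(E)^\sigma$. The language $|E|$ is defined as usual for atoms, sums, products and stars. The *iteration* $(E)^\sigma$ denotes the least language $X$ that contains the result of substituting $X$ for $\sigma$ in $|E|$. An expression is *regular* if it does not use $\Delta$.

The star is an abbreviation in [Yo86]. Admitting it as an operation only strengthens our lower bounds. Expressions are counted as strings, so re-associating a product does not give a new expression.

A binary syntax tree of $E$ can be read as a grammar for $|E|$. Its nonterminals are the nodes, its initial symbol is the root, and its rules are as follows.

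- A sum $x$ with children $y,z$ has $x\to y\mid z$, and a product has $x\to yz$.
- A star $x$ with child $y$ has $x\to\varepsilon\mid yx$, and an iteration has $x\to y$.
- A leaf $\sigma$ rewrites to its *binder*, the nearest $\sigma$-iteration above it, if there is one.
- Every other leaf except $\phi$ rewrites to its label.

A *yield* of a node $x$ is a terminal word derived from it. A *frame* of $x$ is a pair $(u,v)$ of terminal words such that the root derives $uxv$. A node is *useful* if it has both. For every frame $(u,v)$ and yield $t$ we have $utv\in|E|$. A derivation can enter the subtree of $x$ only by passing from the parent of $x$ to $x$.

### 2.2 Enumerators

**Definition 2.2**

(1) An *enumerator* is a context-free grammar in which every right side is an expression, with nonterminals allowed as additional atoms.

(2) A set $R$ of expressions, or an enumerator generating it, *covers* a class of languages if every language of the class is $|E|$ for some $E\in R$.

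(3) $R$ is *exponentially redundant* if there are a language $L$ and $\gamma>1$ such that, for all large $m$, at least $\gamma^m$ expressions in $R$ of length at most $m$ denote $L$.

The grammar of Lemma 4.2 in [Yo86] is an enumerator. So is the operator $\delta_2'$ of that paper, once the omitted brackets around sums are restored.

By the usual normal form for tree grammars [TATA], we assume that each right side is an atom or a single operation applied to nonterminals. A derivation is then a syntax tree with a nonterminal at each node. Any subexpression may be replaced by another derived from the same nonterminal. We write $C[X]$ for an expression with a distinguished subexpression $X$, and call $C$ a *context*.

As in [Yo86], a language is *semilinear* if it has a grammar in which no nonterminal $A$ derives a string with two occurrences of $A$. It is *bounded* if it is contained in some $w_1^*\cdots w_r^*$. Bounded languages have polynomial growth and are closed under finite union. We use two published facts.

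**Fact 2.1** ([BG02]) *If a context-free language is not bounded, then for some $\gamma>1$ and all large $m$ it has at least $\gamma^m$ words of length at most $m$.*

**Fact 2.2** ([GS64]) *Every bounded context-free language is obtained from finite sets by union, product and the operations $L\mapsto\bigcup_i u^iLv^i$. In particular, it is semilinear.*

**Lemma 2.1**

*Let $R$ be generated by an enumerator and let $Z$ be a regular set. Then $\{E\in R: |E|\subseteq Z\}$ and its complement in $R$ are generated by enumerators.*

Proof. Let $\eta$ be a morphism from $(\Sigma\cup\Delta)^*$ to a finite monoid that recognizes $Z$. Let $\theta$ assign a subset of the monoid to each auxiliary symbol. Define $[E](\theta)$ as the image of $|E|$ under $a\mapsto\{\eta(a)\}$ for $a\in\Sigma$ and $\sigma\mapsto\theta(\sigma)$.

The function $[E]$ is determined by the functions of the immediate subexpressions, through union, product, generated submonoid or least fixed point. There are finitely many such functions, so they can be recorded in the nonterminals. The value at $\theta(\sigma)=\{\eta(\sigma)\}$ tells whether $|E|\subseteq Z$. □

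**Lemma 2.2** (Absorption)

*Suppose that $T\subseteq R$ is generated by an enumerator and is not bounded. If the languages $|E|$, $E\in T$, all agree outside one finite set $W$, then $R$ is exponentially redundant, with one of these languages as $L$.*

Proof. Partition $T$ according to $|E|\cap W$. Each part is context-free, by Lemma 2.1 applied to complements of single words. The expressions in a part all denote the same language. Some part is not bounded, and Fact 2.1 applies to it. □

## 3. The Branching of Expressions

The *Strahler number* of a leaf is 0. For an inner node it is the largest number among its children, plus one if two children attain that number. Let $s(E)$ be the least Strahler number of the root of a syntax tree of $E$.

### 3.1 Semilinear Sets of Expressions

**Lemma 3.1**

*On a semilinear set of expressions, $s$ has a finite upper bound.*

Proof. The *weight* of a string is its number of opening brackets minus its number of closing brackets. Say that every string has *rank* at least 0. It has rank at least $r+1$ if it has two disjoint factors $(w_1)$ and $(w_2)$, where $w_1,w_2$ are well bracketed and have rank at least $r$.

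*The rank is bounded.* Take a reduced semilinear grammar for the set. The words of a nonterminal all fit into one fixed place in a well-bracketed string. They therefore have equal weight, and the weights of their prefixes are bounded below. Hence there is a constant $c$ with this property: in a word derived from any factor of a right side, all prefixes have weight at least $-c$ and all suffixes have weight at most $c$.

We use induction over the classes of mutually reachable nonterminals. A rule for a member of a class has at most one member of that class on its right side. So a word $w$ derived from the class comes from a single chain of such rules. It is a product of *pieces*, each a terminal or a word derived from a lower class. Suppose that all pieces have rank at most $r$.

Write $w=w'w''$, where $w'$ consists of the pieces produced to the left of the chain and by its last rule. From any boundary between pieces of $w'$, the rest of $w'$ is a prefix of a word derived from a suffix of a right side. So the weight cannot fall by more than $c$ from that boundary to a later point of $w'$. The mirror statement holds for $w''$.

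Suppose that $w$ has rank at least $r+c+2$. One of its two factors $(w_i)$ lies within $w'$ or within $w''$, say within $w'$. This factor contains a string of rank at least $r+1$ enclosed in at least $c+1$ of its bracket pairs. That string is not within one piece, so a boundary falls inside it. From there to the end of $(w_i)$ the weight falls by at least $c+1$, a contradiction.

*The rank bounds $s$.* Associate all products to the left. We show by induction that Strahler number at least $2r+1$ implies rank at least $r$. This is trivial for $r=0$.

For $r\ge1$ there are two disjoint subtrees of Strahler number at least $2r$. Each is a left-associated product of one or more factors, so each has a factor of Strahler number at least $2r-1$. This factor is not an atom, so it has the form $(w)$, $(w)^*$ or $(w)^\sigma$. By induction it has rank at least $r-1$, and hence so has $w$. The two factors together give rank at least $r$. □

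### 3.2 A Lower Bound

We encode the closed walks of a complete graph, the example of Ehrenfeucht and Zeiger [EZ76]. For $1\le i,j\le n$, define the *code* $h(i,j)=a^{n+j}bba^{n+i}b$, and put
$$M_n=\{h(i_0,i_1)h(i_1,i_2)\cdots h(i_{r-1},i_r): r\ge0,\ i_0=i_r=1\}.$$
This set is accepted by the automaton $\mathcal A_n$ with initial and final state $p_{1,0}$ and transitions
$$p_{i,r}\xrightarrow{a}p_{i,r+1},\quad p_{i,n+j}\xrightarrow{b}o_{i,j}\xrightarrow{b}q_{j,n+i},\quad q_{j,r+1}\xrightarrow{a}q_{j,r},\quad q_{j,0}\xrightarrow{b}p_{j,0},$$
where $0\le r<2n$. It is deterministic both forwards and backwards, and each word $b\,h(i,j)$ labels exactly one path.

The *colour* of a state is its first index. Reading $h(i,j)$ from $p_{i,0}$ visits only the colours $i$ and $j$.

**Lemma 3.2**

*Suppose that $|E|\subseteq M_nb^*$, and that $|E|$ meets $zb^*$ for all but finitely many $z\in M_n$. Then $n\le4(k+3)(s(E)+2)$.*

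Proof. Fix a syntax tree of Strahler number $s=s(E)$.

*Colours of nodes.* Call a useful node *big* if it has a yield with more than $12n$ letters $a$. Let $x$ be big, with such a yield $t_0$. A code has at most $4n$ letters $a$, so $t_0$ contains two consecutive codes. It therefore has a prefix $t_1b\,h(i,j)$.

For every frame $(u,v)$ of $x$, the state after $u$ is the unique state from which this prefix can be read. If $v$ contains an $a$, then $ut_0$ can be read, and the state after it is also independent of the frame. Cut $v$ just after its last $ab$, obtaining $v'$. Then $utv'\in M_n$ for every yield $t$ of $x$. By backward determinism, $ut$ and $ut_0$ lead to the same state.

Thus $x$ has a set $\mathrm{col}(x)$ of at most two colours with the following property. In any derivation, if an occurrence of $x$ begins or ends at a position that has an $a$ somewhere to its right, the state at that position has its colour in $\mathrm{col}(x)$.

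*A sweep of the tree.* There is a sequence of sets of at most $s+2$ nodes, called *bags*, such that each edge lies in a bag and each node lies in a nonempty interval of bags. To see this, note that the nodes of Strahler number $s$ form a downward path $x_1,x_2,\dots$, and all subtrees hanging from it have smaller numbers. For each $i$, list the bags of the subtrees hanging from $x_i$, with $x_i$ added to each. Then list $\{x_i,x_{i+1}\}$, or $\{x_i\}$ at the end of the path.

Let $V(x)$ consist of $x$, its children, and the nearest $\sigma$-iteration above $x$ for each $\sigma$. It has at most $k+3$ elements and contains every node in a rule for $x$. For each $y$, the set $\{x:y\in V(x)\}$ is connected in the tree.

Replace each bag by the union of the sets $V(x)$ of its members. We obtain bags $B_1,\dots,B_m$ of size at most $\omega=(k+3)(s+2)$. Each node still lies in an interval of bags, and the nodes of any rule now share a bag.

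*A word that cannot be derived.* Suppose that $n>4\omega$. Let $F_d$ be the union of $\mathrm{col}(x)$ over the big nodes of $B_d$, and put $F_0=F_{m+1}=\emptyset$. Choose colours $i_d\notin F_d\cup F_{d+1}$ for $0\le d\le m$, and put $i_{-1}=i_{m+1}=1$. Let
$$z=z_0z_1\cdots z_{m+1},\qquad z_d=h(i_{d-1},i_d)\,h(i_d,i_d)^r.$$
Take $r$ so large that each $z_d$ has more than $24n$ letters $a$ and some word of $zb^*$ has a derivation. A position of this word has *phase* $d$ if the next letter belongs to $z_d$. Positions from the end of $z$ onwards have phase $m+1$. By the choice of colours, no big node of $B_d$ begins or ends in phase $d$, for $1\le d\le m$.

The occurrences of big nodes form a subtree of the derivation tree that contains the root. Traverse it from left to right, and call each entry to or exit from an occurrence an *event*. The nodes of two consecutive events belong to one rule, so they share a bag. Between the two events lie at most two yields of nodes that are not big, so the phase rises by at most one.

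Call an event *early* if its phase is smaller than the index of the first bag containing its node. The first event is early and the last is not. Take an early event followed by one that is not early. Let the latter have node $x$ and phase $d$, and let $B_j$ contain the nodes of both.

The former event has phase less than $j$, so $d\le j$. The first bag containing $x$ has index at most $d$. Hence $1\le d\le m$ and $x\in B_d$, a contradiction. □

**Theorem 3.1**

*A set of expressions that covers the regular subsets of $\{a,b\}^*$ is not semilinear.*

Proof. It contains an expression for each $M_n$. Apply Lemmas 3.2 and 3.1. □

## 4. Enumerating Context-free Expressions

We construct linear languages $L_n$ such that every expression for $L_n$ has a complicated subexpression which contributes only to a thin part of $L_n$. If this subexpression is replaced by its counterpart for a much larger index, the rest of $L_n$ absorbs all but finitely many of the new words. An enumerator has only finitely many nonterminals, so it must allow such replacements.

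### 4.1 The Witness Languages

Fix $n$. A *mark* is a factor $ba^rb$ with $1\le r\le2n$. With $z,z'$ ranging over $\{a,b\}^*$, define
$$N_n=\{z\,b^{\lg(z)}:z\in M_n\},$$
$$K_n=\{z\,a^{2\lg(z)}z': z'\text{ has no mark}\}\ \cup\ \{z\,b^j:j\ge2\lg(z)\},$$
and $L_n=K_n\cup N_n$. These languages are linear. We call the suffix $b^{\lg(z)}$ of a word of $N_n$ its *padding*.

Let $f(w)$ be twice the position at which the last mark of $w$ starts, minus the length of the longest run of equal letters in $w$. The position is taken as 0 if there is no mark. We need three properties.

(F1) If $w\in K_n$, then $f(w)\le0$. Indeed, every mark starts within $z$.

(F2) $f(uwv)\ge f(w)-\lg(uv)$.

(F3) If a factor $w$ of a word of $N_n$ has $\alpha$ letters before the padding and $\beta$ letters in it, then $f(w)\ge2\alpha-\beta-c_0$, where $c_0$ depends only on $n$. Indeed, in words of $M_n$ the runs and the distances between marks are bounded.

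Finally, put $P_n=a^*(\{b,bb\}a^na^*)^*b^*$. These regular sets decrease as $n$ grows.

**Lemma 4.1**

*Let $|E|=L_n$. Every syntax tree of $E$ has a node giving a decomposition $E=C[X]$ with the following properties.*

(a) $n\le4(k+3)(s(X)+4)$.

(b) $|X|\subseteq P_n$.

(c) *There are a language $L'\supseteq K_n\setminus N_n$ and a finite set $U\subseteq\{a,b\}^*\times b^*$ such that, whenever $|Y|\subseteq\{a,b\}^*$,*
$$|C[Y]|=L'\cup\bigcup_{(u,v)\in U}u\,|Y|\,v.$$

Proof. Call a useful node *deep* if $f$ is unbounded above on its yields. Call it *pure* if $utv\in N_n$ for all its frames $(u,v)$ and yields $t$. The root is deep by (F3), and it is not pure, since $a\in K_n\setminus N_n$. By (F2), all ancestors of a deep node are deep.

*Step 1. Every frame $(u,v)$ of a deep node has $v\in b^*$. If the node is not pure, it has only finitely many frames, and it has a yield $t_0$ such that $ut_0v\notin N_n$ for all of them.*

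Let $(u,v)$ and $(u',v')$ be frames. Choose a yield $t$ with $f(t)$, and hence $\lg(t)$, sufficiently large. By (F1) and (F2), both $utv$ and $u'tv'$ lie in $N_n$. Since $t$ is long, $v$ and $v'$ lie in the padding, and the last $a$ of each word lies in $t$.

By backward determinism, $u$ and $u'$ lead $\mathcal A_n$ to the same state. Comparing the lengths of the paddings gives
$$\lg(u)-\lg(v)=\lg(u')-\lg(v').\tag{1}$$

Now let $t_0$ be any word with $ut_0v=zb^{\lg(z)}\in N_n$. The automaton can read $u$ but not $zb$, so $z=uw$ for some $w$. Then $u'w\in M_n$, and (1) gives $u't_0v'=u'wb^{\lg(u'w)}\in N_n$. So whether $ut_0v\in N_n$ does not depend on the frame.

If the node is not pure, it therefore has a yield $t_0$ with $ut_0v\in K_n\setminus N_n$ for every frame. Each $u$ is a prefix of a word of $M_n$. By (F1) and (1),
$$0\ge f(ut_0v)\ge2\lg(u)-\lg(v)-O(1)=\lg(u)-O(1),$$
with constants independent of the frame. Hence there are finitely many frames.

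*Step 2. For all but finitely many words of $N_n$, every derivation uses a deep pure node.*

Let $c_1\ge0$ bound $f$ on the yields of useful nodes that are not deep. Let $c_2$ bound $\lg(uv)$ over the frames of deep nodes that are not pure.

In a derivation of $zb^{\lg(z)}$, take a lowest occurrence of a deep node, and suppose that the node is not pure. Its yield has $\alpha\ge\lg(z)-c_2$ letters before the padding and $\beta\le\lg(z)$ letters in it. If $z$ is long, this yield is a product of one or two yields of nodes that are not deep. Applying (F3) to each gives
$$\lg(z)-2c_2\le2\alpha-\beta\le2(c_0+c_1).$$
This bounds $\lg(z)$.

*Step 3. Call a deep pure node* topmost *if none of its proper ancestors is pure. Every topmost node $x$ satisfies* (b) *and* (c).

Let $X$ be the subexpression at $x$. We first show that no word of $|X|$ contains an auxiliary symbol. Suppose that one does. Each auxiliary symbol in it is either unbound in $E$ or bound at a proper ancestor of $x$, and every such ancestor has a yield.

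An unbound symbol would thus survive in a yield of $x$, contrary to purity. If all are bound, choose one occurrence and replace it by the yield $t_0$ that Step 1 provides for its binder. Replace the others by arbitrary yields of their binders. Together with a frame of $x$, this derives through $x$ a word outside $N_n$, again contrary to purity. So $|X|$ is exactly the set of yields of $x$.

For $t\in|X|$ we have $utv\in N_n$ for some $u$ and some $v\in b^*$. Every run of $a$'s in $t$ that is preceded in $t$ by a $b$ is therefore a complete run of a code. This proves (b).

Let $y$ be the parent of $x$. It is deep and not pure, so it has finitely many frames. If it were a product or an iteration, every derivation through $y$ would use $x$, and $y$ would be pure. If it were a star, it would derive $ty$ for every yield $t$ of $x$, and so have infinitely many frames. Hence $y$ is a sum.

Let $\diamond$ be a new terminal. For $|Y|\subseteq\{a,b\}^*$, the language $|C[Y]|$ results from substituting $|Y|$ for $\diamond$ in $|C[\diamond]|$. Consider a word $u\diamond v$ of $|C[\diamond]|$. Substituting yields of $x$ for any further occurrences of $\diamond$ turns $(u,v)$ into a frame of $y$.

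Since $x$ has infinitely many yields, there can be no further occurrences. So these pairs $(u,v)$ form a finite set $U$, and $v\in b^*$ by Step 1. Let $L'$ consist of the words of $|C[\diamond]|$ without $\diamond$. Purity gives $u|X|v\subseteq N_n$ for $(u,v)\in U$, so $L'\supseteq L_n\setminus N_n$. This proves (c).

*Step 4. Some topmost node satisfies* (a).

Form the sum of the expressions $uXv$, over all topmost nodes and all pairs in their sets $U$. It denotes a subset of $N_n$. A derivation that uses a deep pure node uses a topmost one, so by Step 2 the sum misses only finitely many words of $N_n$.

Attach the letters of $u$ and $v$ one at a time, and then the summands one at a time. This gives a tree of Strahler number at most $\max s(X)+2$. Lemma 3.2 now yields (a). □

### 4.2 The Redundancy Theorem

**Theorem 4.1**

*If an enumerator covers the linear languages over $\{a,b\}$, then the set $R$ that it generates is exponentially redundant.*

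Proof. For each $n$, apply Lemma 4.1 to the syntax tree given by a derivation of an expression for $L_n$. We obtain $C_n[X_n]\in R$. Some nonterminal $A$ stands at the root of $X_n$ for infinitely many $n$.

Fix one such $n$, with its $C$, $L'$ and $U$. Choose $c>n$ such that $\lg(u)<c$ for all $(u,v)\in U$. Define
$$T=\{Y: A\text{ derives }Y\text{ and }|Y|\subseteq P_{6c}\}.$$
By Lemma 2.1, $T$ is generated by an enumerator. By (b), it contains $X_m$ for infinitely many $m$. By (a), Lemma 3.1 and Fact 2.2, it is not bounded. Hence $C[T]\subseteq R$ is also generated by an enumerator and is not bounded.

Let $W=\{a^ib^j:i<2c,\ j<6c\}$. We claim that
$$utv\in K_n\setminus N_n\qquad\text{for all }(u,v)\in U\text{ and }t\in P_{6c}\setminus W.\tag{2}$$
The word $tv$ has no mark, since $6c>2n$. Let $a^i$ be the longest prefix of $t$ in $a^*$. There are three cases.

- If $i\ge2c$, then $utv$ begins with $ua^{2\lg(u)}$, and the remainder has no mark. So it lies in $K_n$. It has a run of more than $2n$ letters $a$, so it is not in $N_n$.
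- If $i<2c$ and $t$ has a later $a$, then $utv$ begins with $za^{6c}$, where $z$ is $ua^ib$ or $ua^ibb$. Here $\lg(z)\le3c$, and we conclude as in the first case.
- Otherwise $utv=zb^j$ with $z=ua^i$, $\lg(z)\le3c-2$ and $j\ge6c$. This lies in $K_n$. A word of $N_n$ whose last $a$ is at position $e$ has length $2e+2$. A nonempty word of $N_n$ with no $a$ after position $3c-2$ is therefore shorter than $6c$. So $utv\notin N_n$.

By (2) and (c), every $Y\in T$ satisfies
$$L'\ \subseteq\ |C[Y]|\ \subseteq\ L'\cup\bigcup_{(u,v)\in U}uWv.$$
The last union is finite, so Lemma 2.2 completes the proof. □

## 5. Enumerating Regular Expressions

The witnesses of Section 4 are not regular, so regular expressions need a different argument. Here we replace stars of long period by stars of short period. The expression then denotes a cofinite set without the help of one of its large subexpressions.

**Theorem 5.1**

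*If an enumerator generates only regular expressions and covers the regular subsets of $a^*$, then the set $R$ that it generates is exponentially redundant. The language $L$ can be taken cofinite in $a^*$.*

Proof. By Lemma 2.1 we may assume that every expression in $R$ denotes a subset of $a^*$. Let $\nu$ be the number of nonterminals, and put $D=2^{3\nu}$.

Consider the nonterminals $A$ that derive an expression $(F)^*$ whose language contains a word of $a^+$. Fix one such expression $S_A$ for each. Choose $Q\ge1$ with $(a^Q)^*\subseteq|S_A|$ for all of them.

*The witness.* Choose positive integers $e_j\equiv j\pmod Q$, for $1\le j\le Q(2D+1)$, with $e_{j+1}>2e_j$. Let $p$ be a multiple of $Q$ that exceeds twice the largest of them, and let $H\subseteq\mathbb Z_p$ be the set of their residues.

Each class modulo $Q$ contains $2D+1$ elements of $H$. A sum of two elements of $H$ determines its summands. Therefore:

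(S) If a translate of $H$ contains $e$, $e+c$, $e+c'$ and $e+c+c'$, then $c=0$ or $c'=0$.

Take a derivation of an expression $E$ for $\{a^i:i\bmod p\in H\}$. For a node $x$, let $I(x)$ be the set of lengths of its yields modulo $p$. If $x$ is useful, then $I(x)$ lies in a translate of $H$. By (S), a useful star has $I(x)=\{0\}$, and in a useful product one factor has a one-element set $I$.

Walk down from the root, always choosing a child with the largest set $I$, until this set has one element. The walk passes only through sums and products. At a product, the other factor has a single residue, and the size of $I$ is unchanged. At a sum, the size does not increase, and at least half of it remains.

Let $y$ be the first node of the walk with at most $2D$ residues. It has more than $D$. The lengths of all words derived through $y$ lie, modulo $p$, in one translate of $I(y)$.

*The node $y$ can be absorbed.* Consider the useful stars that lie outside the subtree of $y$, lie under no other star, and have a nonempty yield. Replace each by $S_A$, where $A$ is its nonterminal. Let $C$ be the resulting context of $y$. We show that $|C[\phi]|$ is cofinite in $a^*$.

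In any given class modulo $Q$, choose $e\in H$ outside the translate just mentioned. Take $i\equiv e\pmod p$ larger than the number of leaves of $E$. A derivation of $a^i$ avoids $y$, and some outermost star contributes a nonempty word to it.

Let $i_0$ be the number of letters produced outside stars. Stars contribute multiples of $p$, so $i_0\equiv e\pmod Q$. After the replacement, every star still yields $\varepsilon$, and one of those used yields all of $(a^Q)^*$. Hence $a^{i_0}(a^Q)^*\subseteq|C[\phi]|$. The class was arbitrary, so $|C[\phi]|$ is cofinite.

Let $T$ be the set of expressions derived from the nonterminal at $y$. Then $C[T]\subseteq R$, and all its languages lie between $|C[\phi]|$ and $a^*$. By Lemma 2.2, it remains to show that $T$ has exponential growth.

*The growth of $T$.* From $y$ onwards, the size of $I$ takes more than $3\nu$ values on the walk. So there are nodes $x_0,x_1,x_2,x_3$ on it, in this order, with the same nonterminal and strictly decreasing sizes of $I$.

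Write $x_{i-1}=C_i[x_i]$, where $C_i[Y]$ is the string $u_iYv_i$. On sets of residues, $C_i$ acts as a map
$$g_i(Z)=J_i\cup(c_i+Z).$$
Since the size changes, $J_i$ is nonempty and the path from $x_{i-1}$ to $x_i$ passes through a sum. Thus $u_i$ has bracket weight $d_i>0$, and $v_i$ has weight $-d_i$.

Suppose that $u_iu_j\ne u_ju_i$ or $v_iv_j\ne v_jv_i$ for some $i,j$. Then composing $r$ blocks, each $C_iC_j$ or $C_jC_i$, gives $2^r$ different members of $T$ of length $O(r)$, as required.

We show that the remaining case is impossible. In that case the contexts commute as strings, so the maps $g_i$ commute. Commuting words are powers of a common word. Comparing weights gives $u_i^{d_j}=u_j^{d_i}$ and $v_i^{d_j}=v_j^{d_i}$, so
$$g_i^{d_j}=g_j^{d_i}.\tag{3}$$

Let $\{i,j,l\}=\{1,2,3\}$. By evaluating $I(x_0)=g_1g_2g_3(I(x_3))$ in different orders, we see that it contains $J_l+\{0,c_i,c_j,c_i+c_j\}$. By (S), at most one of $c_1,c_2,c_3$ is nonzero.

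Choose $i<j$ with $c_i=c_j=0$. The maps $g_i,g_j$ are idempotent, so (3) gives $J_i=J_j$. By commutation, $I(x_i)=g_{i+1}\cdots g_3(I(x_3))$ contains $J_j$. Therefore $I(x_{i-1})=J_i\cup I(x_i)=I(x_i)$, a contradiction. □

## 6. Consequences and Limits

An expression is *fully bracketed* if every application of an operation, including a product, is enclosed in its own pair of brackets. In this notation no restriction on the form of the grammar is needed.

**Corollary 6.1**

*Theorems 4.1 and 5.1 hold for arbitrary context-free sets of fully bracketed expressions.*

Proof. We use the following case of Knuth's theorem [Kn67]. Suppose that each word of a context-free language is well bracketed and enclosed in one pair, and that each pair directly encloses a bounded number of letters and pairs. Then the language has a grammar, with several initial symbols, whose rules all have the form $A\to(\theta)$ with no bracket in $\theta$.

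This applies to our set once its finitely many atoms are removed. Every useful nonterminal of the resulting grammar derives subexpressions. Restoring the atoms and the notation of Definition 2.1 gives an enumerator. The change of notation alters lengths by at most a constant factor. □

**Corollary 6.2**

*Consider a finite set of left-linear, language-preserving rewrite rules on the syntax trees of regular expressions over a nonempty alphabet. If every tree can be rewritten to an irreducible one, then the irreducible expressions are exponentially redundant.*

Proof. The irreducible trees of a finite left-linear system form a regular tree language [TATA]. They cover all regular sets, so Theorem 5.1 applies. □

The next examples show where the theorems stop.

**Example 6.1** (Finite languages)

The enumerator
$$S\to\phi\mid A,\qquad A\to\varepsilon\mid B\mid(\varepsilon+B),\qquad B\to aA\mid bA\mid(aA+bA)$$
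generates exactly one expression for each finite subset of $\{a,b\}^*$. This is the trie representation, used for counting in [GLS12].

**Example 6.2** (One letter)

With $\beta$ ranging over $\phi$ and $\varepsilon$, consider the linear enumerator
$$S\to(\beta+aS)\mid(A)^\sigma,\qquad A\to(\beta+aA)\mid(\beta+a\sigma).$$
Its expressions correspond to pairs of bit strings $u,w$ with $w$ nonempty. The pair denotes the subset of $a^*$ with characteristic sequence $uwww\cdots$. So it covers all regular, and hence all context-free, subsets of $a^*$.

A language and the two lengths $\lg(u),\lg(w)$ determine the expression. Each language therefore has at most $m^2$ expressions of length at most $m$. Thus Theorems 3.1 and 4.1 need two letters, and Theorem 5.1 fails if iteration is allowed.

**Example 6.3** (Decidable lists)

Order the expressions of any enumerator by length and then alphabetically. If $E$ is the first expression for its language, let $t(E)$ be the least $t$ such that words of length at most $t$ distinguish $E$ from all its predecessors. The expressions $(E+\phi a^{t(E)})$ form a decidable set, with exactly one member for each language of the enumerator. So the undecidability of equivalence does not by itself force redundancy.

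## 7. Concluding Remarks

Over two letters, every enumerator that covers the linear languages contains exponentially many copies of some hypothesis. This applies to every refinement of the kind proposed in Section 4.2 of [Yo86], provided that it covers the semilinear languages. Theorem 3.1 bears on the meta inference of that paper. Once the target class includes the regular sets over two letters, the set of expressions to be inferred cannot itself be semilinear.

The closest earlier work known to us concerns random expressions. Koechlin, Nicaud and Rotondo [KNR19, KNR20] show that an absorbing pattern, such as $(a+b)^*$ under a sum, makes uniform random expressions degenerate. Their results include expressions specified by systems of equations, under hypotheses that allow the system to produce the pattern. Broda, Machiavelo, Moreira and Reis [BMMR21] study a grammar designed to avoid such a pattern. The idea of absorption comes from this line of work. Our theorems assume no pattern: they show that covering the target class already forces absorption somewhere.

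Gruber, Lee and Shallit [GLS12] bound the number of regular languages by counting in grammars of normalized expressions. Bessai, Czajka, Laarmann and Rehof [BCLR22] study the restriction of tree grammars to normal forms of rewrite rules. Theorem 5.1 and Corollary 6.2 limit how much equivalence can be removed by tree grammars and left-linear rules.

Section 3 adapts classical ideas. Lemma 3.1 is in the spirit of Salomaa's theorem that the Dyck language has infinite index [Sa69]. The witness of Lemma 3.2 comes from [EZ76]. Automata deterministic in both directions, and pursuit games on graphs, are used for lower bounds on regular expressions in [Mc67] and [GH08].

Two cases are not settled here. The first is whether an enumerator of *context-free* expressions must be exponentially redundant if it is only required to cover the *regular* sets over two letters. The second concerns arbitrary context-free grammars when products are left unbracketed. Such a grammar can tie the inside of a subexpression to its surroundings, as in $a^i(b^i+a)$. Theorem 3.1 applies to these grammars, but the replacement arguments of Sections 4 and 5 do not.
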